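# A Logarithmic Resistance Threshold for Robust Distributed Averaging in Weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time averaging on a connected network of $n$ nodes with symmetric weights, when an adversary may jam $\ell$ links in one direction at each instant. Let $\varepsilon$ be the largest product of a link's weight and its effective resistance. If $\ell\varepsilon\ln n$ is small, then on every such network no attack can appreciably slow convergence or change any node's share in the final value. In this regime, jamming the links with the largest nominal currents is a nearly optimal way to bias the result. The order of the condition is sharp. There are networks, with widely spread weights and with $\ell\varepsilon\ln n$ bounded by an absolute constant, on which a periodic attack prevents agreement for $\exp(n^{1/3})$ nominal relaxation times and almost erases half of the measurements. The main tool is an inequality for finite, irreducible, reversible Markov chains in continuous time: started from a state of stationary probability $m_o$, the distribution traces a curve of total-variation length $O(\ln(1/m_o))$, whatever the rates.

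## I. Introduction

Agreement through local interaction has been a basic primitive of distributed computation and control since [4]. In its simplest form, each node moves toward the values of its neighbors. When the weights are symmetric, the nodes converge to the average of their measurements, at a rate equal to the algebraic connectivity of the network [5].

Much is known about this protocol under imperfect communication. Switching networks are treated in [6] and random packet losses in [7]. Polynomial convergence bounds for switching networks generally need a weighted average that is conserved at all times [6], [8], [9], [10]. Without one, convergence can be exponentially slow [8]. The theories in [11] and [12] relax conservation by assuming that the influences of the nodes stay under control, but that assumption is hard to verify [10]. For fixed symmetric perturbations, robustness margins in terms of effective resistance are given in [13].

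Khanafer, Touri and Başar [1] introduced an adversary that breaks $\ell$ links at each instant, and a second one that injects noise of bounded power. For the first they proposed breaking the links that dissipate the most power; see also [2]. Etesami [3] showed that a static version of that problem is NP-hard. In these works a link fails in both directions at once, so link breaking cannot change the average.

We drop this symmetry, since a jammer placed near a receiver silences only one direction of a link. We ask how much redundancy a network needs to withstand such an adversary. Redundancy is measured by the number $\varepsilon$ above, which is the largest fraction of the current between the ends of a link that flows through the link itself. For jamming that is symmetric or stationary, it is enough that $\ell\varepsilon$ be small (Remark 1). We show that the threshold for general attacks is lower by a factor of order $\ln n$.

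- If $\ell\varepsilon\ln n$ is small, the convergence rate and the influence of every node are nearly preserved, for all weights and all attacks (Theorem 2). A potential-theoretic strategy then maximizes the bias, among jamming attacks, up to a factor $1-O(\ell\varepsilon\ln n)$ (Theorem 3).
- There are weighted networks with $\ell\varepsilon\ln n\le 6000$ on which the guarantees on time and on influence both fail by stretched-exponential factors (Theorem 4). For influence, the logarithm is needed even with unit weights (Proposition 1).

The positive results rest on a bound for the length of the heat flow (Theorem 1). Its closest relatives are the analyticity of symmetric Markov semigroups [14] and their maximal regularity [15], both in $L^p$ for $1<p<\infty$. Theorem 1 is a bound at the endpoint $p=1$, with the optimal order in the size of the state space and no dependence on the rates. We do not know of an earlier statement of it. Other notions of trajectory length are studied in [16] and [17]. The construction for Theorem 4 uses the ratchet principle [18], by which periodic switching produces a net drift.

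Section II treats link attacks below the threshold, and Section III treats those above it. Section IV adds noise injection, Section V gives an unweighted example, and Section VI concludes.

## II. Attack I Below the Threshold: An Adversary That Tampers with Links

Consider a connected undirected network with $n\ge2$ nodes, link weights $a_{ij}=a_{ji}>0$ and Laplacian $L$. Let $\lambda$ be the smallest positive eigenvalue of $L$, and let $R_{ij}$ be the effective resistance between $i$ and $j$. Put
$$\varepsilon=\max_{\text{links }(i,j)}a_{ij}R_{ij}.$$
The standard facts about electrical networks that we use can be found in [19]. The attacked dynamics are
$$\dot x_i=\sum_j a_{ij}\big(1-u_{ij}(t)\big)(x_j-x_i),\qquad x(0)=x_0,\tag{1}$$
which we also write as $\dot x=A(t)x$.

An *attack* is a measurable signal, indexed by ordered pairs of neighbors, with
$$u_{ij}(t)\le1,\qquad \sum_{i,j}|u_{ij}(t)|\le\ell ,$$
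where $\ell$ is a positive integer. It is a *jamming attack* if every $u_{ij}(t)$ is $0$ or $1$. Here $u_{ij}=1$ means that $i$ does not hear $j$. Breaking a link as in [1] uses two units of the budget. Our upper bounds hold for every signal, so they also cover adversaries that observe the state.

We write $|\cdot|$ for the Euclidean norm and put $\Pi=I-\mathbf 1\mathbf 1^T/n$. The letter $C$ denotes absolute constants that may change from line to line.

### A. The length of the heat flow

For this subsection, fix positive masses $m_j$ on a finite set. Write $\langle g,h\rangle=\sum_jm_jg_jh_j$ and $\|h\|=\sum_jm_j|h_j|$. Let $D$ be self-adjoint and positive semidefinite for this inner product. Suppose that $Q_r=e^{-rD}$ has nonnegative entries and satisfies $Q_r\mathbf 1\le\mathbf 1$. For a positive vector $h$, define
$$E_r(h)=\sum_{i,j}m_jQ_r(j,i)\,h_i\,\ln^+\frac{h_i}{(Q_rh)_j}.$$
This quantity measures how much the mass of $h$ is diluted in time $r$. The following lemma shows that dilution controls the motion of $Q_rh$ on one time scale.

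**Lemma 1.** *For $t>0$ and $0<\alpha<1$,*
$$\int_{3t/2}^{5t/2}\|\partial_rQ_rh\|\,dr\le C\Big[\ln\frac e\alpha\,\|h\|+\alpha\int_t^{3t}\|\partial_rQ_rh\|\,dr+\frac1t\int_t^{3t}E_r(h)\,dr\Big].$$

*Proof.* We begin with a scalar estimate. The Bernstein–Zygmund inequality [20] states that $\int_0^{2\pi}|T'|\le d\int_0^{2\pi}|T|$ for a trigonometric polynomial $T$ of degree at most $d$. Apply it to $T(\omega)=q(\cos\omega)\sin\omega$, where $q$ is a polynomial of degree less than $d$. Restricting the left side to $[\pi/3,2\pi/3]$ gives
$$\int_{-1/2}^{1/2}|q'|\le Cd\int_{-1}^1|q|.$$

Let $F$ be an entire function, let $\mu=\int_{-1}^1|F|$, and let $H^2$ be the mean of $|F|^2$ on the circle $|z|=2$. The $p$-th Taylor coefficient of $F$ has modulus at most $H2^{-p}$. Taking for $q$ the Taylor polynomial of degree $d-1$, we obtain
$$\int_{-1/2}^{1/2}|F'|\le C\big(d\mu+2^{-d/2}H\big).$$
Given $b>0$, choose $d=1+\lceil\log_2^+(b/\mu)\rceil$. Then $2^{-d/2}H\le H\sqrt{\mu/b}\le\mu+H^2/b$, and hence
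$$\int_{-1/2}^{1/2}|F'|\le C\Big(\mu+\mu\ln^+\frac b\mu+\frac{H^2}b\Big).\tag{2}$$
If $\mu=0$, then $F=0$ and there is nothing to prove.

Now write $h=\sum_{k\in\mathbb Z}h^k$, where $h^k$ keeps the entries of $h$ that lie in $(e^{k-1},e^k]$. Apply (2) with $b=e^k$ to $F_{kj}(z)=(Q_{(2+z)t}h^k)_j$. For this function,
$$\mu_{kj}=\frac1t\int_t^{3t}(Q_rh^k)_j\,dr,\qquad\text{so}\qquad \sum_{k,j}m_j\mu_{kj}\le2\|h\|.$$
For $|z|=2$ we have $\operatorname{Re}(2+z)\ge0$, so $Q_{(2+z)t}$ is a contraction in the Hilbert norm. Therefore $\sum_jm_jH_{kj}^2\le\langle h^k,h^k\rangle\le e^k\|h^k\|$. Summing (2), we bound the left side of the lemma by
$$C\|h\|+C\sum_{k,j}m_j\mu_{kj}\ln^+(e^k/\mu_{kj}).\tag{3}$$

Put $g_j=\alpha\max_{t\le r\le3t}(Q_rh)_j$ and $y_{kj}=g_je^{-|k-\ln g_j|}$. Since $\mu\ln^+(y/\mu)\le y$,
$$\mu_{kj}\ln^+(e^k/\mu_{kj})\le y_{kj}+\mu_{kj}\ln^+(e^k/y_{kj})=y_{kj}+2\mu_{kj}(k-\ln g_j)^+.$$
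The first terms satisfy
$$\sum_{k,j}m_jy_{kj}\le C\|g\|\le C\alpha\Big(\|h\|+\int_t^{3t}\|\partial_rQ_rh\|\,dr\Big).$$
For the second terms, let $i$ be in the support of $h^k$ and let $t\le r\le3t$. Then
$$(k-\ln g_j)^+\le\ln\frac e\alpha+\ln^+\frac{h_i}{(Q_rh)_j}.$$
Insert this bound under the sum and the integral that define $\mu_{kj}$. Substituting into (3) completes the proof. ∎

Summing Lemma 1 naively would give a bound that grows with the number of time scales, and hence depends on the rates. We avoid this by applying the lemma to excursions from the starting state.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $P_t$ be an irreducible continuous-time Markov chain on a finite set, reversible with respect to a probability vector $m$. Then for every state $o$,*
$$\int_0^\infty\sum_j\Big|\frac{d}{dt}P_t(o,j)\Big|\,dt\le C_0\ln\frac1{m_o}.$$

*Proof.* Put $\Lambda=\ln(1/m_o)$, and then rescale the masses so that $o$ has mass $1$. The total mass becomes $e^\Lambda$, and $P_t(o,j)=m_jP_t(j,o)$.

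*Step 1: reduction to excursions.* Let $-D$ be the generator with the row and column of $o$ deleted. Then $D$ is positive definite, and $Q_t=e^{-tD}$ satisfies the assumptions of Lemma 1. Define
$$f(t)=Q_tD\mathbf 1,\qquad \varphi(t)=\|f(t)\|,\qquad N(t)=1+\int_0^t\varphi .$$
The entry $f_j(t)$ is the density of the hitting time of $o$ from $j$. It is positive for $t>0$ and decays exponentially. By the spectral theorem, $\varphi=\langle\mathbf 1,DQ_t\mathbf 1\rangle$ is decreasing and convex. Thus $N$ is increasing and concave, with $N(0)=1$ and $N(\infty)=e^\Lambda$. We will use
$$\int_0^\infty\frac\varphi N=\Lambda,\qquad N(t)\le\theta N(t/\theta)\ \ (\theta\ge1),\qquad \langle f(t),f(r)\rangle=|\varphi'(t+r)|.\tag{4}$$

Let $\psi(t)=P_t(o,o)$, which is decreasing by reversibility. Let $v(t)=(P_t(j,o))_{j\ne o}$. Then $v=\psi*f$, and conservation of probability gives $\psi+\psi*\varphi=1$. Since $\psi$ decreases, this identity implies $\psi N\le1$. Integrating the same identity over $[0,2s]$ gives $N(s)\int_0^s\psi\le2s$.

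Differentiating $v=\psi*f$ yields
$$\dot v(t)=\psi(t)f(t)+\int_0^t|\psi'(r)|\,\big(f(t)-f(t-r)\big)\,dr .$$
Bound the norm of the difference by $\int_{t-r}^t\|\dot f(s)\|\,ds$ and integrate over $t$. For fixed $r$ and $s$, the relevant values of $t$ form an interval of length $\min(r,s)$. Moreover,
$$\int_0^\infty|\psi'(r)|\min(r,s)\,dr\le\int_0^s\psi\le \frac{2s}{N(s)}.$$
Consequently,
$$\int_0^\infty\|\dot v\|\le\Lambda+2I,\qquad\text{where}\quad I=\int_0^\infty\frac{s\,\|\dot f(s)\|}{N(s)}\,ds<\infty .$$
Also $\int_0^\infty|\psi'|=1-e^{-\Lambda}\le\Lambda$. It remains to prove that $I\le C\Lambda$.

*Step 2: reduction to dilution.* Lemma 1 with $h=f(t)$ reads
$$\int_{5t/2}^{7t/2}\|\dot f\|\le C\Big[\ln\frac e\alpha\,\varphi(t)+\alpha\int_{2t}^{4t}\|\dot f\|+\int_2^4E_{(\theta-1)t}(f(t))\,d\theta\Big].$$
Integrate against $dt/N(t)$. Since $N$ increases, the left side becomes at least $\frac4{35}I$. By (4), the first two terms in the bracket become at most $\ln(e/\alpha)\Lambda$ and $\alpha I$. Fix an absolute $\alpha$ small enough that the second can be absorbed into the left side. It now suffices to prove, uniformly for $2\le\theta\le4$, that
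$$\int_0^\infty\frac{E_{(\theta-1)t}(f(t))}{N(t)}\,dt\le C\Lambda.\tag{5}$$

*Step 3: the dilution telescopes.* Put
$$\Delta_j(t)=-\ln\big(tf_j(t)\big),\qquad S(t)=\langle f(t),\Delta(t)\rangle .$$
We use $\ln^+z\le\ln z+1/z$ with $z=f_i(t)/f_j(\theta t)$. For this $z$,
$$\ln z=\ln\theta+\Delta_j(\theta t)-\Delta_i(t).$$
The terms $1/z$ and $\ln\theta$ together contribute at most $3\varphi(t)$. For the other terms, use self-adjointness and the identity $\mathbf 1-Q_r\mathbf 1=\int_0^rf$. This gives
$$E_{(\theta-1)t}(f(t))\le3\varphi(t)+S(\theta t)-S(t)+K(t),\tag{6}$$
where
$$K(t)=\int_0^{(\theta-1)t}\sum_im_if_i(r)f_i(t)\Delta_i(t)\,dr .$$

The function $S$ is integrable: it is $O(\ln(1/t))$ at zero and decays exponentially at infinity. Since $-\ln y\ge-y$ and $\varphi$ is convex,
$$S(t)\ge-t\langle f(t),f(t)\rangle=-t|\varphi'(2t)|\ge-\varphi(t).$$
A change of variables gives
$$\int_0^\infty\frac{S(\theta t)-S(t)}{N(t)}\,dt=\int_0^\infty S(t)\Big[\frac1{\theta N(t/\theta)}-\frac1{N(t)}\Big]dt\le\Lambda,$$
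because the bracket lies in $[-1/N(t),0]$ by (4).

To bound $K$, use $-\ln y\le-\ln b+b/y$ with $y=tf_i(t)$ and $b=r/(3t)\le1$. By (4),
$$K(t)\le\int_0^{3t}\Big(|\varphi'(t+r)|\ln\frac{3t}r+\frac{r\varphi(r)}{3t^2}\Big)dr\le6\varphi(t/2)+\frac1{3t^2}\int_0^{3t}r\varphi(r)\,dr .$$
The last step uses $|\varphi'(t+r)|\le|\varphi'(t)|\le2\varphi(t/2)/t$. Against $dt/N(t)$, the first term integrates to at most $12\Lambda$. The second integrates to at most $3\Lambda$, because
$$\int_{r/3}^\infty\frac{dt}{t^2N(t)}\le\frac9{rN(r)}.$$
Together with (6), these estimates prove (5). ∎

The order of the bound is optimal. Take a star centered at $o$, with uniform $m$ and widely separated weights. The distribution passes arbitrarily close to the uniform distributions on $1,2,\dots,n$ nested nodes, and the distances between consecutive ones sum to $\sum_{k=2}^n2/k$.

For the averaging network, Theorem 1 and linearity give
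$$\int_0^\infty\|Le^{-tL}y\|_1\,dt\le C_0\ln n\;\|y\|_1\qquad\text{for all }y\in\mathbb R^n.\tag{7}$$

### B. Robustness and the adversary's best strategy

**Theorem 2.** *Let $\eta=C_0\,\ell\varepsilon\ln n$, and suppose that $\eta\le1$. The following hold for every attack.*

1. *All nodes converge to $\sum_i\pi_ix_i(0)$, where the influences $\pi_i$ depend only on the network and the attack signal, and satisfy $|n\pi_i-1|\le\eta$.*
2. *For all $t\ge0$, $\ |x(t)-e^{-tL}x_0|\le\sqrt{2\eta}\,|\Pi x_0|$.*
3. *For all $t\ge0$, $\ |\Pi x(t)|\le e^{4\sqrt\eta}\,e^{-(1-4\sqrt\eta)\lambda t}\,|\Pi x_0|$.*

*Proof.* Write (1) as $\dot x=-Lx+U(t)x$, where
$$(Uy)_i=\sum_ju_{ij}a_{ij}(y_i-y_j).$$
Let $\phi$ be the potential of a unit current from $i$ to $j$, so that $L\phi=e_i-e_j$. Its values lie in an interval of length $R_{ij}$, which we may center at zero. Then
$$|y_i-y_j|=|\phi^TLy|\le\tfrac12R_{ij}\|Ly\|_1 .$$
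It follows that
$$\|U(t)y\|_1\le\tfrac12\,\ell\varepsilon\,\|Ly\|_1.\tag{8}$$

Put $y(t)=e^{-tL}x_0$, and let
$$z(t)=x(t)-y(t)=\int_0^te^{-(t-s)L}U(s)x(s)\,ds .$$
By (7), (8) and Fubini's theorem, for every $T$,
$$\int_0^T\|Uy\|_1\le\frac\eta2\|x_0\|_1,\qquad\int_0^T\|Uz\|_1\le\frac\eta2\int_0^T\|Ux\|_1.\tag{9}$$
Since $x=y+z$ and $\eta\le1$, we conclude that
$$\int_0^\infty\|Ux\|_1\le2\int_0^\infty\|Uy\|_1\le\eta\|x_0\|_1.\tag{10}$$
By dominated convergence, all nodes tend to $\frac1n\mathbf 1^Tx_0+\beta$, where the *bias* is
$$\beta=\frac1n\int_0^\infty\mathbf 1^TUx\,dt .$$
The limit is linear in $x_0$. Taking $x_0=e_i$ in (10) proves part 1.

Let $\Phi(t,s)$ be the transition matrix of (1). By (10), applied from time $s$, the matrix $\Phi(t,s)-e^{-(t-s)L}$ has absolute column sums at most $\eta$. It is a difference of two stochastic matrices, so its absolute row sums are at most $2$. Its Euclidean operator norm is therefore at most $\sqrt{2\eta}$. It also annihilates $\mathbf 1$, which proves part 2.

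For $0\le t-s\le1/\lambda$, we now have
$$\|\Pi\Phi(t,s)\|_2\le e^{-\lambda(t-s)}+\sqrt{2\eta}\le e^{-\lambda(t-s)}e^{4\sqrt\eta}.$$
Since $\Pi\Phi=\Pi\Phi\Pi$, these bounds multiply over consecutive intervals. Dividing $[0,t]$ into at most $\lambda t+1$ such intervals proves part 3. ∎

The utility in [1], with constant kernel, is $\int_0^T|x(t)-\bar x|^2dt$, where $\bar x$ is the vector whose entries all equal the true average. Divided by $T$, it tends to $n\beta^2$. Over a long horizon, the adversary therefore wants to maximize $|\beta|$.

Call $a_{ij}|y_i(t)-y_j(t)|$ the *nominal current* of link $(i,j)$, where $y(t)=e^{-tL}x_0$ as before. Let $c(t)$ be the sum of the $\ell$ largest nominal currents, and put $B=\frac1n\int_0^\infty c(t)\,dt$.

**Theorem 3.** *Suppose that $\eta\le1$, and fix any $x_0$. Every jamming attack has $|\beta|\le(1+2\eta)B$. Consider the attack that, at each instant, selects the $\ell$ links of largest nominal current and prevents the nominally higher end of each from hearing the lower end. This attack has $\beta\ge(1-\eta)B$.*

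*Proof.* By (9) and (10),
$$\Big|n\beta-\int_0^\infty\mathbf 1^TUy\Big|\le\eta\int_0^\infty\|Uy\|_1 .$$
A jamming attack involves at most $\ell$ links at a time. Each contributes at most its nominal current to $|\mathbf 1^TUy|$, and at most twice that to $\|Uy\|_1$. This proves the upper bound. For the stated attack, $Uy$ is a nonnegative vector with sum $c(t)$, which proves the lower bound. ∎

**Remark 1.** The logarithm is needed only for jamming that is both asymmetric and time-varying. Suppose that $\ell\varepsilon<1$. Every link satisfies $a_{ij}(x_i-x_j)^2\le\varepsilon\,x^TLx$, so the untouched links have a Laplacian that dominates $(1-\ell\varepsilon)L$. Symmetric jamming therefore preserves the average and leaves a rate of at least $(1-\ell\varepsilon)\lambda$.

For stationary jamming, the Markov chain tree theorem makes $\pi_i$ proportional to the weight of the spanning trees directed toward $i$. By Kirchhoff's formula, the trees that avoid the jammed links carry at least a fraction $1-\ell\varepsilon$ of the nominal tree weight. Hence $\min_i\pi_i\ge(1-\ell\varepsilon)\max_i\pi_i$. The Lyapunov function $\sum_i\pi_i(x_i-\pi^Tx)^2$ then gives a rate of at least $(1-\ell\varepsilon)^2\lambda$.

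**Remark 2.** Theorem 2 yields a design rule, because its proof uses the budget only through $\sum_{i,j}|u_{ij}|a_{ij}R_{ij}\le\ell\varepsilon$. Split each link into $\lceil a_{ij}R_{ij}/\varepsilon_0\rceil$ equal parallel channels that must be jammed separately. This leaves $L$ unchanged, and the theorem then applies with $\varepsilon_0$ in place of $\varepsilon$. By Foster's identity $\sum_{\text{links}}a_{ij}R_{ij}=n-1$, at most $(n-1)/\varepsilon_0$ channels are added. Any network can thus be protected to a fixed accuracy with $O(n\ell\ln n)$ additional channels.

## III. Attack I Above the Threshold: An Adversary That Amplifies a Small Asymmetry

We now show that the condition in Theorem 2 cannot be relaxed, uniformly over weighted networks, by more than a constant factor.

Fix $\ell$ and an integer $v\ge2$, and put $w=\ell v$. Our networks consist of cliques of $w$ nodes with unit weights. The cliques are joined in a tree pattern by *bundles*. A bundle is a perfect matching between two cliques whose links share a weight $\delta\le1$.

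A clique link has effective resistance at most $2/w$. Between the ends of a bundle link, a unit flow spread evenly over the bundle has energy at most $2/w+1/(w\delta)$. By Thomson's principle, all these networks satisfy
$$\varepsilon\le3/w.\tag{11}$$

Our attacks are periodic and piecewise constant. At any instant they jam at most $\ell$ links, all in one bundle. The untouched links stay connected, so the transition matrices are positive. By the Perron–Frobenius theorem, the costate equation
$$\dot\rho=-A(t)^T\rho$$
has a unique periodic solution whose entries average to $1$. This solution is positive. Every other solution with the same sum approaches it exponentially in backward time. Since $\rho^Tx$ is conserved, $\rho(0)/n$ is the influence vector. Without an attack, $\rho=\mathbf 1$.

The *level* of a clique is the average of $\rho$ over its nodes and over one period. We use two limiting operations.

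**Time sharing.** Apply a periodic attack for a time $P$, suspend it for a time $(s-1)P$, and repeat. Transients have bounded integral. Hence, as $P\to\infty$, a clique of level $a$ acquires the level $(s-1+a)/s$.

**Weak coupling.** Take several networks whose attacks have a common period, and join them in a tree pattern by unattacked bundles of weight $\delta$. As $\delta\to0$, the costate converges uniformly to a multiple of the original costate on each piece. The multiples are determined by the normalization and by the rule that the two ends of each new bundle have equal levels.

To justify the second operation, note that the costates are uniformly bounded and uniformly Lipschitz. Any subsequential limit is a periodic solution of the decoupled equations, so it has the stated form. The derivative of the total costate on one side of a new bundle is $\delta$ times the difference between the totals on its two end cliques. Integrating over a period shows that these cliques have equal levels for every $\delta$. This determines the limit uniquely.

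A *block* is an attacked network of the above kind with two distinguished cliques: an inlet of level $b<1$ and an outlet of level $a>1$. Its *gain* is $a/b$, and its *size* is its number of cliques. The next lemma shows that dividing the same budget among several blocks can increase the gain.

**Lemma 2.** *Suppose that a block has size $Z$ and gain at least $r>1$. Let $K\ge2$ and $s\ge k\ge2$ be integers, and put*
$$\theta=1+\frac{K(r-1)}{sK+(s-1)(r-1)}.$$
*Then there is a block of size $kKZ$ and gain at least $\theta^k$, whose attack is active only during the first fraction $k/s$ of each period. It is a chain of $k$ stages of equal size, with the inlet in the first stage. At all times, the total costate on each stage after the first is at least $\theta$ times that on the preceding stage.*

*Proof.* Let the given block have levels $a$ and $b$, and gain $r'=a/b\ge r$. Weakly couple its inlet to an unattacked network of size $(K-1)Z$, and move the inlet into that network. In the limit, the new levels are
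$$b'=\frac K{K-1+1/b}<1,\qquad a'=r'b'=\frac{Ka}{(K-1)b+1}>1.$$
Since $a>1$, we have $1/b<r'$, and so $b'>K/(K-1+r')$.

Next apply time sharing with parameter $s$, and call the result a stage. Its limiting inlet level is below $1$ and its limiting outlet level is above $1$. Their ratio is
$$\theta'=\frac{s-1+r'b'}{s-1+b'}.$$
This ratio increases strictly with $b'$. At $b'=K/(K-1+r')$ it equals the expression for $\theta$ with $r'$ in place of $r$, and that expression increases with $r$. Hence $\theta'>\theta$.

Finally, weakly couple $k$ copies of the stage in series, each outlet to the next inlet. Attack the $j$-th copy in the $j$-th of the $s$ time slots, so that the budget is respected. In the limit, the multiples attached to consecutive stages have ratio $\theta'$ and average $1$. The first inlet therefore has level below $1$, the last outlet has level above $1$, and the gain is $(\theta')^k$.

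All the required inequalities are strict in the limit. They remain true when the first coupling is sufficiently weak, then $P$ is sufficiently large, and then the second coupling is sufficiently weak. ∎

**Theorem 4.** *For every $\ell\ge1$ there are arbitrarily large $n$ for which some weighted $n$-node network with $\ell\varepsilon\ln n\le6000$ admits a periodic jamming attack with the following properties.*

1. *Half of the nodes have total influence at most $\exp(-n^{1/3})$.*
2. *For some $x_0\in\{-1,1\}^n$, we have $\max_ix_i(t)-\min_ix_i(t)\ge1$ for all $t\le\exp(n^{1/3})/\lambda$.*

*Proof.* Let $Z(r)$ be the smallest size of a block with gain at least $r$.

*Step 1: a small gain.* Join two cliques by a bundle. Permanently prevent $\ell$ nodes of the outlet clique from hearing their partners. As the bundle weight tends to zero, the costate becomes constant on each clique, and balance across the bundle gives $(w-\ell)a=wb$. The gain tends to $v/(v-1)$, so $Z(1+1/v)\le2$.

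*Step 2: a constant gain.* Use Lemma 2 with $s=k=2$ and $K=4$. The size is multiplied by $8$, and the guaranteed gain $r$ is replaced by $\theta^2$, where $\theta=(3+5r)/(7+r)$. With $\xi=\sqrt r-1$, direct expansion gives
$$\theta-\sqrt r=\frac{\xi^2(2-\xi)}{7+r}\ge\frac{\xi^2}{27}\qquad\text{for }0<\xi\le\tfrac32 .$$
In this range, each application reduces $1/\xi$ by at least $1/29$. Initially $1/\xi\le3v$. After at most $87v$ applications, $\xi$ exceeds $3/2$. Therefore
$$Z(6)\le2\cdot8^{87v}\le2^{262v}.$$

*Step 3: a large gain.* When $r=K=2s$, Lemma 2 has $\theta\ge2$. Taking $s=k$ gives
$$Z(2^k)\le2k^2Z(2k).$$
Starting from gain $6$, this recursion reaches any fixed gain at the cost of an absolute factor in size. Induction with $k=\lceil\log_2r\rceil$ then gives $Z(r)\le C\,Z(6)(\ln r)^3$ for all $r\ge6$.

*Step 4: the network.* Let $k=2^{1000v}$. Apply Lemma 2 with $s=2k$ and $r=K=4k$ to a block of size $Z(4k)$. Take two copies of the result, and shift the attack on one of them by half a period, so that they are never attacked at the same time. Join their inlets by a bundle whose weight $\delta$ is smaller than all other weights.

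For large $v$, the number of nodes satisfies
$$k\le n=8\ell vk^2Z(4k)\le k^{5/2}.$$
Hence $\ln n\le2000v$, and (11) gives $\ell\varepsilon\ln n\le6000$.

In each copy, the first $k/2$ stages hold at most a fraction $2^{-k/2}$ of the costate. By weak coupling, for small $\delta$ these stages have total influence at most $2^{1-k/2}$. They contain half of the nodes. Since $k\ge n^{2/5}$, part 1 follows for large $v$.

For part 2, let $x_0=1$ on the first copy and $x_0=-1$ on the second. All values remain in $[-1,1]$. Consider the mean of $x$ over the first copy, weighted by the costate that this copy has in isolation. Only the joining bundle changes this mean. The inlet holds at most a fraction $2^{1-k}$ of that costate, so the mean changes at a rate of at most $2^{2-k}\delta$. It is therefore at least $1/2$ until time $2^{k-3}/\delta$. Likewise, the weighted mean over the second copy is at most $-1/2$ until that time.

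A connected network with smallest weight $\delta$ has $\lambda\ge\delta/n^2$. Thus $2^{k-3}/\delta\ge2^{k-3}/(n^2\lambda)$, which exceeds $\exp(n^{1/3})/\lambda$ for large $v$. ∎

**Remark 3.** Step 2 explains the location of the threshold. Enlarging the network by a constant factor lets the adversary turn an asymmetry $\xi$ into $\xi+\Omega(\xi^2)$. An initial asymmetry of order $\ell\varepsilon$ thus reaches constant size within $\exp(O(1/(\ell\varepsilon)))$ cliques. Theorem 2 shows that no choice of topology, weights or schedule can improve the order of this exponent.

## IV. Attack II: An Adversary That Also Injects Noise

Suppose that the adversary also has the second capability considered in [1]. The dynamics become
$$\dot x=A(t)x+\nu(t),\qquad|\nu(t)|^2\le P_{\max}.$$
When the links are intact, the largest possible value of $\limsup_{t\to\infty}|\Pi x(t)|$ is $\sqrt{P_{\max}}/\lambda$. It is attained by a constant input along an eigenvector for $\lambda$. The same threshold governs how much a link attack can add.

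**Corollary 1.** *If $\eta<1/16$, every combined attack satisfies*
$$\limsup_{t\to\infty}|\Pi x(t)|\le\frac{e^{4\sqrt\eta}}{1-4\sqrt\eta}\cdot\frac{\sqrt{P_{\max}}}\lambda .$$
*On the networks of Theorem 4, some combined attack drives the state from $0$ to a point with*
$$|\Pi x|\ge\frac{\exp(n^{1/3})}{\sqrt{2n}}\cdot\frac{\sqrt{P_{\max}}}\lambda .$$

*Proof.* The first claim follows by integrating part 3 of Theorem 2 in the variation-of-constants formula. For the second, let $z(t)$ be the trajectory in part 2 of Theorem 4, and inject $\nu(t)=\sqrt{P_{\max}/n}\,z(t)$. This input is admissible, and the response is $x(t)=t\,\nu(t)$. At $t=\exp(n^{1/3})/\lambda$ we still have $|\Pi z(t)|\ge1/\sqrt2$. ∎

## V. An Unweighted Example

The networks of Section III have widely spread weights. The following example shows that the logarithm in the influence bound does not come from this feature.

**Proposition 1.** *Consider a path of $N\ge3$ cliques of size $w\ge2\ell$, with consecutive cliques joined by perfect matchings and all weights equal to $1$. Some jamming attack gives some node an influence with*
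$$n\pi_i\ge(N/2)^{\ell/(10w)}.$$

*Proof.* Put $\gamma=\ell/w$. We first use attacks that set $u=\gamma$ on all links by which one clique $j$ hears clique $j+1$. Start with value $1$ on the first clique and $0$ elsewhere. Each clique $k$ then keeps a common value $x_k$. The differences $d_k=x_k-x_{k+1}$ obey a linear system with nonnegative off-diagonal coefficients, so they stay nonnegative.

Let $M=\sum_kx_k$, $W=\sum_k(k-\frac12)x_k$ and $s=W/M$. While clique $j$ is attacked,
$$\dot M=\gamma d_j,\qquad \dot W\le x_1+\gamma jd_j .$$
Since the profile is decreasing, $x_1\ge M/(2s)$ and $x_k\le2W/k^2$. As long as $s\le N/4$, it follows that $x_{\lceil4s\rceil}\le x_1/4$. Some index $j<4s$ therefore has $d_j\ge3x_1/(16s)$.

Attack such an index, and update the choice at short regular intervals. Since $x_1\ge1/N$ and $s\ge1/2$, uniform continuity lets us maintain $j\le5s$ and $x_1\le6sd_j$ throughout. As $\gamma\le1/2$, this gives $\dot W\le9sd_j$, and hence
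$$\frac d{dt}\ln W\le\frac9\gamma\,\frac d{dt}\ln M .$$

During this process $\dot M$ is bounded below by a positive constant, while $M\le N$. So $s$ reaches $N/4$ in finite time. By then $W$ has grown from $1/2$ to at least $N/4$, and therefore $M\ge(N/2)^{\gamma/9}$. Stop the attack. The consensus value is $M/N$, so some node of the first clique has $n\pi_i\ge M$.

On this bounded time interval, rapid cycling through the $\ell$-subsets of the attacked matching approximates the trajectory arbitrarily well. This yields a jamming attack with the stated exponent. ∎

For $w\le N/4$, Proposition 1 and (11) give $n\pi_i-1\ge\ell\varepsilon\ln n/60$. Part 1 of Theorem 2 is thus sharp up to a constant factor even on unweighted networks.

## VI. Conclusion

We have determined, up to an absolute constant factor, the resistance condition that makes continuous-time averaging robust on every weighted network against $\ell$ moving one-way link failures. Each link should carry at most a small multiple of $1/(\ell\ln n)$ of the current between its ends. Under this condition the rate, the influences and the sensitivity to noise are nearly nominal, and jamming the largest nominal currents is a nearly optimal way to bias the result. At a larger constant, all three guarantees can fail by stretched-exponential factors.

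The threshold is a worst-case one, and a particular network may be robust without meeting it. Our slowdown examples also use widely spread weights. It remains open whether the threshold for convergence time has the same order on unweighted networks, as the threshold for influence does.

## References

[1] A. Khanafer, B. Touri and T. Başar, "Robust distributed averaging in networks," arXiv:1303.2422, 2013.

[2] A. Khanafer and T. Başar, "Robust distributed averaging: When are potential-theoretic strategies optimal?" arXiv:1407.6075, 2014.

[3] S. R. Etesami, "Maximizing convergence time in network averaging dynamics subject to edge removal," arXiv:2009.05208, 2020.

[4] J. N. Tsitsiklis, *Problems in Decentralized Decision Making and Computation*, Ph.D. thesis, MIT, 1984.

[5] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automat. Control*, vol. 49, 2004.

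[6] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," arXiv:0711.4179, 2007.

[7] F. Fagnani and S. Zampieri, "Average consensus with packet drop communication," *SIAM J. Control Optim.*, vol. 48, 2009.

[8] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," arXiv:1104.0454, 2011.

[9] B. Charron-Bost, "Geometric bounds for convergence rates of averaging algorithms," arXiv:2007.04837, 2020.

[10] T. Sauerwald and L. Zanetti, "Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities," arXiv:1903.01342, 2019.

[11] L. Saloff-Coste and J. Zúñiga, "Merging and stability for time inhomogeneous finite Markov chains," arXiv:1004.2296, 2010.

[12] B. Touri and A. Nedić, "Product of random stochastic matrices," *IEEE Trans. Automat. Control*, vol. 59, 2014.

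[13] D. Zelazo and M. Bürger, "On the robustness of uncertain consensus networks," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[14] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton University Press, 1970.

[15] D. Lamberton, "Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$," *J. Funct. Anal.*, vol. 72, 1987.

[16] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, 2011.

[17] C. Gupta, S. Balakrishnan and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

[18] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[19] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[20] A. Zygmund, *Trigonometric Series*, vol. II, ch. X, Cambridge University Press, 1959.
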